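\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\oG}{\overline{\mathcal{G}}}
\newcommand{\tG}{\widetilde{\mathcal{G}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FGW}{\texttt{FGW}_{\alpha}}
\newcommand{\LFGW}{\texttt{linearFGW}_{\alpha}}
\newcommand{\diam}{\texttt{diam}_{\alpha}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}

\title{On the approximation error of the linear fused Gromov-Wasserstein distance: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bound of Nguyen and Tsuda on the difference between the fused Gromov-Wasserstein distance and its linearization \texttt{linearFGW}. One variance identity places both distances in the same interval, whose length is the sum of the mixing diameters of the two graphs. This has two benefits: 1) it uses neither a triangle inequality for the graph distance nor optimality of the plans from the reference graph, 2) it strengthens the bound, removing the reference term and halving the other constants. Two normalizations in the printed statement must be corrected, and examples show that it is false if either correction is omitted.
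\end{abstract}

\section{Introduction}
Molecules, proteins and social networks are commonly modelled as graphs whose nodes carry features. The fused Gromov-Wasserstein (\texttt{FGW}) distance \cite{vayer} compares two such graphs through a transport plan that matches features and edges together. To avoid solving a transport problem for every pair in a data set, Nguyen and Tsuda \cite{nt} project each graph onto one reference graph $\oG$ and compare the projections in a Euclidean space. Their main result \cite[Lemma 2]{nt} bounds the error of the resulting distance:
\begin{equation}\label{eq:original}
\begin{split}
|\FGW(\G_1,\G_2)-\LFGW(\G_1,\G_2)|\le{}&4\min\{\FGW(\G_1,\oG),\FGW(\G_2,\oG)\}\\
&+2\,\diam(\G_1)+2\,\diam(\G_2).
\end{split}
\end{equation}
Here the mixing diameter $\diam$ measures the spread of the features and edge values of a graph.

The argument in \cite{nt} has three stages: 1) it proves that the diagonal plan from the reference to a projected graph is optimal, 2) it passes between the two inputs, their projections and the reference by repeated use of a relaxed triangle inequality, 3) it compares the remaining costs term by term. The last stage also has a gap. It invokes $|2(a-b)^2-(b-c)^2|\le(a-c)^2$, which fails for $a=c\ne b$, whatever constant is put on the right.

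We replace all three stages by one observation. Projection is an averaging operation, so it preserves the mean of a graph's data and stays in their convex hull. The means and the convex hulls alone determine a mean squared distance up to $\diam(\G_1)+\diam(\G_2)$. This sum therefore bounds the error, and \eqref{eq:original} follows. Throughout, \eqref{eq:original} is read with two necessary corrections, described in Subsection~\ref{sub:ref}.

Section 2 reviews earlier work and the origin of our tools. Section 3 gives the definitions and results, Section 4 contains small examples, and Section 5 concludes. The proofs are in the Appendix. The proof of the main theorem, in Appendix~\ref{app:main}, uses only the definitions.

\section{Related Work}
\subsection{Optimal Transport for Graphs}
Vayer et al.\ \cite{vayer} obtained \texttt{FGW} by adding a feature cost to the Gromov-Wasserstein cost of M\'emoli \cite{memoli}. We read this cost as an expectation over two independent samples from a plan. That viewpoint is standard: it underlies the distance-distribution lower bound in \cite{memoli}, and Bauer et al.\ \cite{bauer} formalize it through synchronized couplings. Bounding a variance by means of an independent copy is also classical, and is familiar from inequalities of Gr\"uss type.

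\subsection{Linear Optimal Transport}
Linear optimal transport is due to Wang et al.\ \cite{wang}, and the description of a barycentric projection as a conditional mean can be found in \cite[Definition 5.4.2]{ags}. Beier et al.\ \cite[Lemma III.2]{beier} placed their linear Gromov-Wasserstein distance between the exact distance and the sum of the two distances to the reference. Nguyen et al.\ \cite{fgot} recently proved bounds of this kind for a different, Bures-Wasserstein, distance between graphs.

The closest work after \cite{nt} is that of Wilson et al.\ \cite{wilson}. They split the distance from the reference to a graph into the distance to its projection and a residual. In the fused case their proof \cite[Corollary 1]{wilson} cites the optimality lemma of \cite{nt}. We know of no earlier proof of \eqref{eq:original} by the interval argument, or of the reference-free bound it gives.

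\section{Error Bound for Linear Fused Gromov-Wasserstein}
A measure graph $\G(\mathbf X,\mathbf A,\mu)$ on $m$ nodes consists of features $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$, an arbitrary matrix $\mathbf A\in\mathbb R^{m\times m}$ and a probability vector $\mu$. Fix $\alpha\in[0,1]$. To treat features and edges at once, attach to each ordered pair of nodes the \emph{pair vector}
\[
\phi_{\G}(i,i')=\bigl(\sqrt{1-\alpha}\,\mathbf x_i,\ \sqrt{\alpha}\,\mathbf A_{i,i'}\bigr)\in\mathbb R^{d+1}.
\]

\subsection{\texttt{FGW}: A Mean Squared Distance between Pair Vectors}
Let $\Pi(\mu,\nu)$ be the set of transport plans, that is, nonnegative matrices with row sums $\mu$ and column sums $\nu$. For graphs $\G_1(\mathbf X,\mathbf A,\mu)$ and $\G_2(\mathbf Y,\mathbf B,\nu)$, the cost of $\pi\in\Pi(\mu,\nu)$ is
\begin{equation}\label{eq:cost}
\begin{split}
\cost_{\G_1,\G_2}(\pi)
&=\sum_{i,j,i',j'}\bigl[(1-\alpha)\|\mathbf x_i-\mathbf y_j\|^2+\alpha|\mathbf A_{i,i'}-\mathbf B_{j,j'}|^2\bigr]\pi_{i,j}\pi_{i',j'}\\
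&=\E\|\phi_{\G_1}(i,i')-\phi_{\G_2}(j,j')\|^2,
\end{split}
\end{equation}
where $(i,j)$ and $(i',j')$ are independent with law $\pi$. As in \cite{nt}, $\FGW(\G_1,\G_2)$ is the minimum of this cost, with no square root taken.

\subsection{\texttt{linearFGW}: A Mean Squared Distance between Their Averages}
Fix a reference graph $\oG(\mathbf Z,\mathbf C,\sigma)$. Its weights $\sigma_k$ are positive, as the next definition requires.

\begin{defn}[Barycentric projection \cite{nt}]
The projection of $\G(\mathbf X,\mathbf A,\mu)$ along $\pi\in\Pi(\sigma,\mu)$ is the measure graph $\tG(\widetilde{\mathbf Z},\widetilde{\mathbf C},\sigma)$ with
\[
\tilde{\mathbf z}_k=\sum_i\frac{\pi_{k,i}}{\sigma_k}\,\mathbf x_i,
\qquad
\widetilde{\mathbf C}_{k,k'}=\sum_{i,i'}\frac{\pi_{k,i}}{\sigma_k}\frac{\pi_{k',i'}}{\sigma_{k'}}\,\mathbf A_{i,i'}.
\]
\end{defn}
Since $\sum_i\pi_{k,i}/\sigma_k=1$ for every $k$, the two formulas amount to one convex combination:
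\begin{equation}\label{eq:avg}
\phi_{\tG}(k,k')=\sum_{i,i'}\frac{\pi_{k,i}}{\sigma_k}\frac{\pi_{k',i'}}{\sigma_{k'}}\,\phi_{\G}(i,i').
\end{equation}

The following is Lemma 1 of \cite{nt}. The main theorem no longer depends on it, but \eqref{eq:avg} gives it a short proof as well (Appendix~\ref{app:diag}).

\begin{lem}\label{lem:diag}
Let $\tG$ be the projection of $\G$ along an optimal plan from $\oG$ to $\G$. Then:
\begin{enumerate}
\item $\diag(\sigma)$ is an optimal plan from $\oG$ to $\tG$.
\item $\FGW(\oG,\tG)\le\FGW(\oG,\G)$.
\end{enumerate}
\end{lem}

Now let $\tG_1,\tG_2$ be the projections of $\G_1,\G_2$ along $\pi_1\in\Pi(\sigma,\mu)$ and $\pi_2\in\Pi(\sigma,\nu)$. The linearized distance is
\begin{equation}\label{eq:lin}
\begin{split}
\LFGW(\G_1,\G_2)
&=(1-\alpha)\sum_k\sigma_k\|\tilde{\mathbf z}^{(1)}_k-\tilde{\mathbf z}^{(2)}_k\|^2
+\alpha\sum_{k,k'}\sigma_k\sigma_{k'}|\widetilde{\mathbf C}^{(1)}_{k,k'}-\widetilde{\mathbf C}^{(2)}_{k,k'}|^2\\
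&=\E\|\phi_{\tG_1}(k,k')-\phi_{\tG_2}(k,k')\|^2,
\end{split}
\end{equation}
where $k$ and $k'$ are independent with law $\sigma$. In \cite{nt} the plans $\pi_1,\pi_2$ are optimal. We allow arbitrary plans.

\subsection{The Error Bound and the Reference Measure Graph}\label{sub:ref}
\begin{thm}\label{thm:main}
Define the mixing diameter of $\G(\mathbf X,\mathbf A,\mu)$ by
\begin{equation}\label{eq:diam}
\diam(\G)=(1-\alpha)\max_{i,j}\|\mathbf x_i-\mathbf x_j\|^2+\alpha\max_{i,i',j,j'}|\mathbf A_{i,i'}-\mathbf A_{j,j'}|^2.
\end{equation}
For every $\alpha\in[0,1]$, all measure graphs $\G_1,\G_2$, every reference $\oG$ and all plans $\pi_1,\pi_2$,
\[
|\FGW(\G_1,\G_2)-\LFGW(\G_1,\G_2)|\le\diam(\G_1)+\diam(\G_2).
\]
In particular, \eqref{eq:original} holds.
\end{thm}

Appendix~\ref{app:main} contains the proof. Our definitions differ from those printed in the arXiv version of \cite{nt} in two places.
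\begin{enumerate}
\item The printed definition of \texttt{linearFGW} omits the weights $\sigma_k$ and $\sigma_k\sigma_{k'}$. The proof in \cite{nt} uses them, exactly as in \eqref{eq:lin}.
\item The printed mixing diameter has $\alpha$ and $1-\alpha$ interchanged. The order in \eqref{eq:diam} matches the cost \eqref{eq:cost}, and is the one that justifies the step $\FGW(\G,\tG)\le\diam(\G)$ in \cite{nt}.
\end{enumerate}
Section~\ref{sec:ex} shows that \eqref{eq:original} is false if either correction is left out. For $1/3\le\alpha\le2/3$ the second is not needed: there \eqref{eq:diam} is at most twice the printed diameter, so Theorem~\ref{thm:main} gives \eqref{eq:original} with the printed diameter too.

In \cite{nt}, the reference term of \eqref{eq:original} serves to motivate a barycenter as the reference. Although that term is now seen to be redundant, the choice can still be justified by the following variant of \cite[Lemma III.2]{beier}, proved in Appendix~\ref{app:ref}.

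\begin{lem}\label{lem:ref}
If $\pi_1$ and $\pi_2$ are optimal, then
\[
|\FGW(\G_1,\G_2)-\LFGW(\G_1,\G_2)|\le2\,\FGW(\G_1,\oG)+2\,\FGW(\G_2,\oG).
\]
\end{lem}

For $N$ graphs with optimal plans, summing the two bounds over all pairs gives
\begin{equation}\label{eq:sum}
\sum_{r<s}|\FGW(\G_r,\G_s)-\LFGW(\G_r,\G_s)|
\le(N-1)\min\Bigl\{\sum_r\diam(\G_r),\ 2\sum_r\FGW(\G_r,\oG)\Bigr\}.
\end{equation}
An \texttt{FGW} barycenter minimizes the last sum by definition.

\section{Examples}\label{sec:ex}
In these examples all features are scalar, all structure matrices are zero and all measures are uniform.

\medskip\noindent\textbf{The weights:}
Take $\alpha=1/2$, so that the two versions of the diameter agree. Let $\G_1$ and $\G_2$ be single nodes with features $0$ and $1$, and let $\oG$ have two nodes with feature $0$. The right side of \eqref{eq:original} is $0$ and $\FGW(\G_1,\G_2)=1/2$. Without its weights, \eqref{eq:lin} would equal $1$, violating \eqref{eq:original}.

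\medskip\noindent\textbf{The order of the coefficients:}
Let $\G_1=\oG$ be a single node with feature $0$, and let $\G_2$ have two nodes with features $\pm1$. Then $\FGW(\G_1,\G_2)=1-\alpha$ and $\LFGW(\G_1,\G_2)=0$. With the printed diameter, \eqref{eq:original} reads $1-\alpha\le8\alpha$, which fails for $\alpha<1/9$.

\medskip\noindent\textbf{The number of graphs:}
Take $\alpha=0$ and $n$ copies of each of $\G_1,\G_2$ from the previous example. The total error is $n^2$, while the two sums on the right of \eqref{eq:sum} are $4n$ and $n$. So a factor of order $N$ is necessary. It is missing from the summed inequality printed in \cite{nt}.

\section{Conclusion and Future Work}
The error bound for \texttt{linearFGW} follows from two properties of averaging: it preserves means and it stays within convex hulls. Since only the marginals of the plans matter, Theorem~\ref{thm:main} also covers feasible plans returned by regularized or local solvers. We have not tried to optimize its constant. Another question is how much the bound can be improved for particular classes of graphs by using optimality of the plans.

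\appendix
\section{Appendix}
The three proofs are independent of one another. All random variables take finitely many values.

\subsection{Proof of Lemma \ref{lem:diag}}\label{app:diag}
We combine the composed plan of \cite{nt} with an orthogonal decomposition, whose case $\gamma=\diag(\sigma)$ is the one in \cite{wilson}.
\begin{proof}
Let $\pi$ be the given optimal plan and let $\gamma\in\Pi(\sigma,\sigma)$. Draw $(k,l,i)$ with probability $\gamma_{k,l}\pi_{l,i}/\sigma_l$, and let $(k',l',i')$ be an independent copy. The pairs $(k,l)$, $(l,i)$ and $(k,i)$ have laws $\gamma$, $\pi$ and $\gamma\diag(\sigma)^{-1}\pi\in\Pi(\sigma,\mu)$.

By \eqref{eq:avg}, the vector $\phi_{\tG}(l,l')-\phi_{\G}(i,i')$ has conditional mean zero given $k,l,k',l'$. It is therefore orthogonal in $L^2$ to $\phi_{\oG}(k,k')-\phi_{\tG}(l,l')$, and Pythagoras' theorem gives
\[
\cost_{\oG,\G}\bigl(\gamma\diag(\sigma)^{-1}\pi\bigr)=\cost_{\oG,\tG}(\gamma)+\cost_{\tG,\G}(\pi).
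\]
As $\pi$ is optimal, the left side is smallest at $\gamma=\diag(\sigma)$, where it equals $\FGW(\oG,\G)$. The last term is independent of $\gamma$, which gives claim 1, and nonnegative, which gives claim 2.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
For $r=1,2$, put $D_r=\diam(\G_r)$. Let $H_r$ be the convex hull of the pair vectors of $\G_r$, and let $\mathbf m_r$ be their mean under $\mu\otimes\mu$ or $\nu\otimes\nu$, respectively. By \eqref{eq:diam}, two pair vectors of $\G_r$ are at squared distance at most $D_r$. So are any two points of $H_r$, since taking the convex hull does not increase the diameter.

Consider any jointly distributed random vectors $U_1,U_2$ with
\begin{equation}\label{eq:adm}
U_r\in H_r\quad\text{and}\quad\E U_r=\mathbf m_r\qquad(r=1,2).
\end{equation}
Let $(U_1',U_2')$ be an independent copy of $(U_1,U_2)$. Writing the variance of $U_1-U_2$ in two ways, and using $\frac12\|a-b\|^2\le\|a\|^2+\|b\|^2$, we get
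\begin{equation}\label{eq:key}
\E\|U_1-U_2\|^2-\|\mathbf m_1-\mathbf m_2\|^2
=\tfrac12\,\E\|(U_1-U_1')-(U_2-U_2')\|^2\ \in\ [0,\,D_1+D_2].
\end{equation}
Both distances have the form $\E\|U_1-U_2\|^2$ with \eqref{eq:adm} satisfied:
\begin{itemize}
\item For $\FGW$, take $U_1=\phi_{\G_1}(i,i')$ and $U_2=\phi_{\G_2}(j,j')$ in \eqref{eq:cost}, with a minimizing plan. Here $(i,i')$ has law $\mu\otimes\mu$ and $(j,j')$ has law $\nu\otimes\nu$.
\item For $\LFGW$, take $U_r=\phi_{\tG_r}(k,k')$ in \eqref{eq:lin}. By \eqref{eq:avg} it lies in $H_r$. Multiplying \eqref{eq:avg} by $\sigma_k\sigma_{k'}$ and summing over $k,k'$ shows that its mean is $\mathbf m_r$.
\end{itemize}
By \eqref{eq:key}, the two distances lie in the same interval of length $D_1+D_2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ref}}\label{app:ref}
\begin{proof}
Draw $(k,i,j)$ with probability $(\pi_1)_{k,i}(\pi_2)_{k,j}/\sigma_k$, and let $(k',i',j')$ be an independent copy. Put $W=\phi_{\oG}(k,k')$, $U_1=\phi_{\G_1}(i,i')$, $U_2=\phi_{\G_2}(j,j')$ and $S=\E\|U_1-U_2\|^2$.

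The law of $(i,j)$ belongs to $\Pi(\mu,\nu)$, so $\FGW(\G_1,\G_2)\le S$. By \eqref{eq:avg} and Jensen's inequality,
\[
\LFGW(\G_1,\G_2)=\E\bigl\|\E[U_1-U_2\mid k,k']\bigr\|^2\le S.
\]
Both distances thus lie in $[0,S]$, and optimality of $\pi_1,\pi_2$ gives
\[
S\le2\,\E\|U_1-W\|^2+2\,\E\|U_2-W\|^2=2\,\FGW(\G_1,\oG)+2\,\FGW(\G_2,\oG).\qedhere
\]
\end{proof}

\end{document}
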